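# Learning Many Problems with Differential Privacy: Direct Sums, Replicability and the Amortized Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitive data set is usually used for many learning tasks, and differential privacy charges for all of them together. The *direct-sum problem* asks how many records are needed to solve $k$ problems under one privacy budget. Composition gives about $\sqrt k$ times the private cost of one problem, and matching lower bounds are known only in special cases.

We solve this problem for independent instances of arbitrary bounded-loss learning problems. The answer is governed by *replicability*. If the problems have replicable sample complexities $m_1,\dots,m_k$, then about $\sqrt{m_1+\dots+m_k}/\epsilon$ records are necessary, and about $(\sqrt{m_1+\dots+m_k}+\max_j m_j)/\epsilon$ are sufficient. In particular, the replicable sample complexity of every such problem equals its squared private sample complexity per copy, up to one logarithm and a small slack in accuracy. The single-copy relation between the two notions has a quadratic gap, which disappears under amortization. We also construct a problem for which $t$ copies cost almost no more than one, and prove a direct-sum lower bound for replicable learning.

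## 1 Introduction

A hospital or a statistical agency holds one record per person and fits many models to different parts of that record. Without privacy, additional models need almost no additional data. With differential privacy (Dwork et al., 2006), every model uses part of a common budget. The standard solution is to learn each model privately and apply advanced composition (Dwork, Rothblum and Vadhan, 2010), which multiplies the sample size by roughly $\sqrt k$.

Bun, Nissim and Stemmer (2016) introduced the direct-sum problem for private learning: how does the cost of solving $k$ tasks at once compare with that of solving them separately? We study it for arbitrary losses in the classical form of a direct sum, where the instances are independent: *which property of the individual problems determines the private sample complexity of the collection?*

The answer involves a second gap in the theory. A learner is replicable (Impagliazzo et al., 2022) if it usually returns the same hypothesis on two independent samples when its random seed is fixed. The private and replicable sample complexities $n$ and $m$ satisfy $n\lesssim m\lesssim n^2$ up to logarithms, and neither inequality can be improved in general (Bun et al., 2023). So neither quantity determines the other.

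**Our Contributions.**

1. We show that replicable learners with sample sizes $m_1,\dots,m_k$ can be run privately on one data set of size $\tilde O((\sqrt{\sum_j m_j}+\max_j m_j)/\epsilon)$. For equal sizes this is $\tilde O((\sqrt{km}+m)/\epsilon)$. The previous generic bound was $\tilde O(m\sqrt k/\epsilon)$.

2. We prove that the term $\sqrt{\sum_j m_j}/\epsilon$ is necessary for every collection of problems. From any private learner for the collection we extract replicable learners for the individual problems. They may use far fewer examples than the private learner does.

3. We show that the private cost of one problem does not determine the cost of many. For large $k$, the cost of $k$ copies lies between about $\sqrt{kn}$ and $\sqrt k\,n$, and we give a problem that attains the lower end.

4. We deduce that replicable learning of any collection requires about $\sum_j m_j$ records.

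All results concern sample complexity, and the algorithms are not efficient. The upper bound assumes independent tasks for accuracy, although privacy holds on every input. The lower bound also applies to learners that handle dependent tasks.

**Related work.** Bun, Nissim and Stemmer (2016) consider $k$ labels attached to one shared feature vector. They prove an $\tilde\Omega(\sqrt k)$ agnostic lower bound for nontrivial classes, and upper bounds that sanitize the shared features once. In our model each task has its own data, and we do not close the gaps they leave for shared features. Fingerprinting arguments give tight bounds for particular product problems, such as marginals (Bun, Ullman and Vadhan, 2014).

The reductions between privacy and replicability are due to Ghazi, Kumar and Manurangsi (2021) and Bun et al. (2023). Kalavasis et al. (2023) give related equivalences. Banihashem et al. (2026) show that replicable algorithms compose with $\tilde O(\sum_j m_j)$ samples. A recent preprint (arXiv:2612.46744) proves lower bounds under both constraints for specific problems, and notes that the known reduction from replicability to privacy does not preserve tightness. We know of no earlier result that identifies replicable sample complexity with a private one, problem by problem.

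Several of our tools come from earlier work. Embedding one instance among many and removing the prior by minimax is the method of information complexity (Braverman and Rao, 2011; Braverman, 2012). Evaluating a distribution-free learner on an empirical distribution, then recovering population accuracy from stability, follows Shalev-Shwartz et al. (2010) and the private version in Wang, Lei and Fienberg (2016). Our random weights are a variant of the Bayesian bootstrap (Rubin, 1981). Obtaining replicability by correlated sampling follows Ghazi, Kumar and Manurangsi (2021) and Bun et al. (2023). Our treatment of atypical data is related to propose-test-release (Dwork and Lei, 2009) and to the local deletion privacy of Ghazi et al. (2023).

## 2 Background

### 2.1 Learning problems and their direct sums

A learning problem $\Pi=(\mathcal Z,\mathcal H,\mathcal G,\ell)$ consists of a sample space, a hypothesis space, a comparator class and a loss $\ell:(\mathcal H\cup\mathcal G)\times\mathcal Z\to[0,1]$. The sets are finite, and none of our bounds depends on their sizes. Taking $\mathcal G=\mathcal H$ gives Vapnik's general learning setting. Other choices include improper learning.

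Write $R_D(h)=\mathbb E_{z\sim D}\,\ell(h,z)$. A hypothesis is *$\alpha$-good* for $D$ if $R_D(h)\le\min_{g\in\mathcal G}R_D(g)+\alpha$. An *$(\alpha,\beta)$-learner* returns an $\alpha$-good hypothesis with probability at least $1-\beta$ from i.i.d. examples, for every $D$.

**Definition 1 (Joint learner).** A joint $(\alpha,\beta)$-learner for $\Pi_1,\dots,\Pi_k$ receives records in $\mathcal Z_1\times\dots\times\mathcal Z_k$ and outputs $(h_1,\dots,h_k)$. Whenever the records are i.i.d. from a product $D_1\otimes\dots\otimes D_k$, each $h_j$ must be $\alpha$-good for $D_j$ with probability at least $1-\beta$.

Replacing $\beta$ by $\beta/k$ makes all the hypotheses good simultaneously with probability $1-\beta$.

### 2.2 Differential privacy

**Definition 2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$$
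for every event $E$ and all inputs $S,S'$ that differ in one record.

For a joint learner, all $k$ coordinates of that record may change.

### 2.3 Replicability

**Definition 3 (Impagliazzo et al., 2022).** An algorithm $\mathcal A$ with seed $r$ is replicable if, for every $D$ and independent samples $S,S'$ from $D$,
$$\mathbb P_{S,S',r}\big(\mathcal A(S;r)=\mathcal A(S';r)\big)\ge 0.95 .$$

Let $m(\Pi;\alpha,\beta)$ be the least positive sample size of a replicable $(\alpha,\beta)$-learner. Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

## 3 Characterization of the private direct sum

**Theorem 4.** *Let $\Pi_1,\dots,\Pi_k$ be learning problems, and let $\alpha>0$, $\gamma,\epsilon\in(0,1]$ and $\beta,\delta\in(0,1/2)$.*

1. *Suppose that each $m_j=m(\Pi_j;\alpha,\beta)$ is finite, and put $M=\sum_jm_j$ and $m_*=\max_jm_j$. There is an $(\epsilon,\delta)$-DP joint $(\alpha,3\beta)$-learner whose number of records is at most*
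$$\frac C\epsilon\left(\sqrt{M\log\frac1{\beta\delta}}+m_*\log^2\frac M{\beta\delta}\right).\tag{1}$$

2. *If there is an $(\epsilon,\delta)$-DP joint $(\alpha,\beta)$-learner on $n$ records with $\delta\le10^{-6}/n$, then*
$$\sum_{j=1}^k m(\Pi_j;\alpha+\gamma,2\beta)\le C\left(\epsilon^2n^2+\frac k{\beta^2\gamma^2}\right).\tag{2}$$

Section 3.1 proves Part 1 and Section 3.2 proves Part 2. For copies of one problem they combine as follows.

**Corollary 5 (Replicability is amortized privacy).** *Let $\beta<1/6$ and $m=m(\Pi;\alpha,\beta)$. Let $n_k$ be the least number of records of an $(\epsilon,\delta)$-DP joint $(\alpha,3\beta)$-learner for $k$ copies of $\Pi$. If $k\ge m\log^4(km/(\beta\delta))$ and $\delta\le10^{-6}/n_k$, then*
$$c\,m(\Pi;\alpha+\gamma,6\beta)-\frac1{\beta^2\gamma^2}\ \le\ \frac{\epsilon^2n_k^2}{k}\ \le\ C\,m(\Pi;\alpha,\beta)\log\frac1{\beta\delta}.$$

Amortization therefore takes effect once $k$ is slightly larger than $m$. The subtracted term does not depend on the problem, and Proposition 10 removes it for binary classification. The term $m_*$ in (1) cannot be dropped, by Proposition 11.

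### 3.1 Sufficiency: Replicability implies private joint learning

Run a replicable learner on a random subsample of $m$ out of $t$ records. Deleting a record can change its output probabilities by $m/t$, and composition pays this worst-case amount for every task. On i.i.d. data the typical change is only $\sqrt m/t$. With independent tasks, every record is likely to be typical on average over the tasks. We use this smaller sensitivity, and suppress the data sets on which it fails.

Let $\mathcal A_j$ be replicable on $m_j$ examples. Set
$$\delta_0=\frac{\beta\delta}6,\qquad \lambda=\left\lceil2\log\frac2{\delta_0}\right\rceil,\qquad\Lambda=\log\frac{16k\lambda}{\delta_0}.$$
Both $\lambda$ and $\Lambda$ are at least $8$. For a set $U$ of records, let $p_{j,r,y}(U)$ be the fraction of ordered $m_j$-tuples of distinct records on whose $j$th coordinates $\mathcal A_j(\cdot\,;r)$ outputs $y$. Records are distinguished by their indices. Define
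$$d_j(U,U')=\mathbb E_r\sum_y\big(p_{j,r,y}(U)-p_{j,r,y}(U')\big)^2,\qquad \omega_{j,U}(y)=\mathbb E_r\,\psi\big(p_{j,r,y}(U)\big)^2 .$$
Here $\psi$ is a ramp from $0$ on $[0,1/2]$ to $1$ on $[3/4,1]$, specified in Appendix A.1. Let $W_j(U)=\sum_y\omega_{j,U}(y)$, $\mu_{j,U}=\omega_{j,U}/W_j(U)$ and $\mu_U=\bigotimes_j\mu_{j,U}$.

Call $U$ *regular* if
$$|U|\ge128\lambda\Lambda m_*,\qquad \min_jW_j(U)\ge\frac34,\qquad\max_{i\in U}\sum_jd_j(U,U-i)\le\frac1{12000\lambda}.$$
The *depth* of $U$ is the least number of deletions that make it irregular. Put $a(U)=e^{\min(\mathrm{depth}(U),\lambda)-\lambda}$ for regular $U$, and $a(U)=0$ otherwise.

> **Algorithm 1 (Private joint learning).** Input: a data set $S$.
>
> 1. Compute the measure $\nu_S=\mathbb E_U[a(U)\mu_U]$, where $U$ contains each record of $S$ independently with probability $\epsilon/20$.
> 2. Add mass $\beta/2$ at a fixed output tuple.
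> 3. Normalize, and output a sample.

**Lemma 6 (Replicability ⇒ Private joint learning).** *Algorithm 1 is $(\epsilon,\delta)$-DP. For a suitable number of records bounded by (1), every product distribution, every $j$ and every set $F$ of outputs of $\mathcal A_j$,*
$$\mathbb P(h_j\in F)\le2\,\mathbb P_{S\sim D_j^{m_j},\,r}\big(\mathcal A_j(S;r)\in F\big)+\beta .$$

The proof is in Appendix A.1. It holds for arbitrary replicable algorithms with finite output sets. Taking $F$ to be the hypotheses that are not $\alpha$-good proves Part 1.

### 3.2 Necessity: Private joint learning implies replicability

When $k$ is large, (2) asks for learners with sample size about $\epsilon^2n^2/k$, which is much smaller than $n$. Such a learner cannot supply the private algorithm with enough fresh data. We therefore pass through an object that has no sample size.

A *channel* is a continuously differentiable map $D\mapsto\mu_D$ from distributions on $\mathcal Z$ to distributions on $\mathcal H$. It is *$(\alpha,\beta)$-accurate* if, for every $D$, it gives mass at least $1-\beta$ to the hypotheses that are $\alpha$-good for $D$. Let $e_z$ be the point mass at $z$, and let $\partial_z\mu_D$ be the derivative in the direction $e_z-D$.

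**Definition 7 (Smooth channel).** Put
$$I_\zeta(D,z)=\min\Big\{\sum_h\frac{u(h)^2}{\mu_D(h)}\ :\ \|\partial_z\mu_D-u\|_1\le\zeta\Big\},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. The channel is *$(V,\zeta)$-smooth* if $\mathbb E_{z\sim D}I_\zeta(D,z)\le V$ for every $D$.

For $\zeta=0$ this bounds the Fisher information averaged over directions. A positive $\zeta$ absorbs the $\delta$ of approximate privacy.

**Lemma 8 (Privacy ⇒ Smoothness).** *Suppose that $\Pi_1,\dots,\Pi_k$ have an $(\epsilon,\delta)$-DP joint $(\alpha,\beta)$-learner on $n$ records, with $\epsilon\le1$. Then each $\Pi_j$ has an $(\alpha,\beta)$-accurate, $(V_j,4n\delta)$-smooth channel, where $\sum_jV_j\le3\epsilon^2n^2$.*

Privacy bounds the score of a whole record. The contributions of its independent coordinates are orthogonal, so they share that bound. Appendix A.2 gives the details.

**Lemma 9 (Smoothness ⇒ Replicability).** *If $\Pi$ has an $(\alpha,\beta)$-accurate, $(V,10^{-5})$-smooth channel, then*
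$$m(\Pi;\alpha+\gamma,2\beta)\le\left\lceil4\cdot10^5\,V+\frac{16}{\beta^2\gamma^2}\right\rceil .$$

The learner, analyzed in Appendix A.3, evaluates the channel at an empirical distribution with squared Gaussian weights. With these weights, the Gaussian Poincaré inequality bounds the effect of deleting an example by the average in Definition 7. The output law need not be close to $\mu_D$. It concentrates around some law, which gives replicability, and accuracy follows separately from stability.

Lemmas 8 and 9 prove Part 2. In classification, the second term of (2) is absorbed by the first.

**Proposition 10.** *Suppose that every $\Pi_j$ is a binary classification problem with 0-1 loss whose comparator class contains two distinct classifiers. If $\alpha,\beta\le1/4$, then under the hypothesis of Part 2,*
$$\sum_jm(\Pi_j;2\alpha,2\beta)\le C\epsilon^2n^2/\beta^2 .$$

The proof is in Appendix A.4.

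### 3.3 The private cost of one problem vs. the cost of many

Fix $\epsilon=1$ and constant accuracy parameters, and ignore logarithms and the slack in accuracy. Part 1 with one problem gives $n_1\lesssim m$, so Part 2 gives $n_1\lesssim n_k^2/k+1$. Together with composition, this shows that once $n_1$ is large,
$$\sqrt{k\,n_1}\ \lesssim\ n_k\ \lesssim\ \sqrt k\,n_1 .$$
Marginals attain the upper end. The next result shows that the lower end is attained too.

**Proposition 11.** *For every even $t\ge4$ there is a problem $\Pi_t$ with the following properties.*

1. *For all $\alpha,\beta\in(0,1/2)$, $m(\Pi_t;\alpha,\beta)=O_{\alpha,\beta}(t)$.*
2. *Every $(1,t^{-2})$-DP $(1/4,1/4)$-learner needs more than $t/400$ examples.*

By Theorem 4, $k$ copies of $\Pi_t$ need only $\tilde O(\sqrt{kt}+t)$ records. In particular, at $\delta=t^{-2}$, learning $t$ copies costs $O(\log^2t)$ times as much as learning one.

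The problem is agnostic learning of partial thresholds. Let $\mathcal Z=\{1,\dots,R\}\times\{0,1\}$, with $R$ large in terms of $t$. The hypotheses are $h_\theta(x)=\mathbf 1[x\le\theta]$ for $0\le\theta\le R$, with 0-1 loss. A comparator is a pair $(\theta,F)$ with $|F|\le t$. Its loss is that of $h_\theta$ when $x\in F$, and is $1$ otherwise. Appendix A.5 contains the analysis.

### 3.4 A direct-sum theorem for replicability

Theorem 4 also shows that the composition bound of Banihashem et al. (2026) is nearly tight for every collection of learning problems.

**Corollary 12.** *Let $\beta<1/6$. If a replicable joint $(\alpha,\beta)$-learner for $\Pi_1,\dots,\Pi_k$ uses $M_0$ records, then*
$$\sum_jm(\Pi_j;\alpha+\gamma,6\beta)\le C\Big(M_0\log\frac{M_0}\beta+\frac k{\beta^2\gamma^2}\Big).$$

*Proof.* Let $K=\lceil(M_0/\beta)^{C'}\rceil$ for a large absolute constant $C'$. Apply Lemma 6 to $K$ copies of the joint learner, with $\epsilon=1$ and $\delta=K^{-2}$. This gives a private joint $(\alpha,3\beta)$-learner for $K$ copies of each $\Pi_j$. Its sample size satisfies $n^2\le CKM_0\log K$, and hence $n\delta\le10^{-6}$. Apply (2) to these $kK$ problems and divide by $K$. ∎

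## 4 Conclusion and future work

The private sample complexity of many independent learning problems is the square root of the sum of their replicable sample complexities, provided no single $m_j$ exceeds that square root. This holds for every bounded loss, up to logarithms and a slack in accuracy.

We have not proved the upper bound for dependent tasks, where one record can be influential in all of them. Also, the example in Proposition 11 has $\mathcal G\ne\mathcal H$, and we do not know whether the same saving is possible for proper learning. Efficient versions of the two reductions are a further direction.

## Appendix A. Proofs of technical results

For distributions on a finite set, write
$$\mathsf H^2(p,q)=\sum_h\big(\sqrt{p(h)}-\sqrt{q(h)}\big)^2,\qquad\Phi(p,q)=\sum_h\frac{(p(h)-q(h))^2}{p(h)+q(h)} .$$
We have $\mathrm{TV}\le\mathsf H$, $\mathsf H^2\le\Phi$ and $\|p-q\|_1^2\le2\Phi$. We use the following standard facts. The first two are in Boucheron, Lugosi and Massart (2013).

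- **Efron–Stein.** If a vector $Y$ is a function of independent variables, and $Y_i$ does not depend on the $i$th, then $\mathbb E\|Y-\mathbb EY\|^2\le\sum_i\mathbb E\|Y-Y_i\|^2$.
- **Gaussian Poincaré.** If $x\sim N(0,1)$ and $f$ is Lipschitz, then $\operatorname{Var}f(x)\le\mathbb Ef'(x)^2$.
- **Hoeffding (1963).** A U-statistic of order $m$ on $t$ i.i.d. points, with kernel in $[0,1]$, falls at least $s$ below its mean with probability at most $\exp(-2\lfloor t/m\rfloor s^2)$.
- **Correlated sampling (Kleinberg and Tardos, 2002).** Every distribution on a finite set can be sampled from one shared seed, so that the samples from $p$ and $q$ differ with probability at most $2\,\mathrm{TV}(p,q)$.
- **Minimax (Fan, 1953).** Let $X$ be compact and convex, and let $Y$ be convex. If a real function $f(x,y)$ is convex and lower semicontinuous in $x$ and affine in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

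### A.1 Proof of Lemma 6

**The ramp.** Put $\tau=e^{-\Lambda}/\Lambda\le\delta_0/(16k\lambda)$ and $\eta=1/(16\lambda)$. Define
$$\psi_0(x)=\begin{cases}\Lambda^{-1}e^{8\Lambda(x-5/8)},&x\le5/8,\\ \Lambda^{-1}+8(x-5/8),&x\ge5/8,\end{cases}\qquad\psi=\min\{1,(\psi_0-\tau)_+\}.$$
Then $\psi$ is $8$-Lipschitz, vanishes on $[0,1/2]$, equals $1$ on $[3/4,1]$, and is at most $1/2$ on $[0,2/3]$. It follows that
$$4x-3\le\psi(x)^2\le\tfrac32x\qquad(0\le x\le1).\tag{3}$$
Also, $\log\psi_0$ is $8\Lambda$-Lipschitz. So $|x-x'|\le\eta/(8\Lambda)$ implies $\psi(x)\le e^\eta\psi(x')+(e^\eta-1)\tau$, and therefore
$$\psi(x)^2\le e^{2\eta}\psi(x')^2+\tau\,\mathbf 1[x>1/2].\tag{4}$$

**The effect of one deletion.** Let $|U|=t\ge2m_j$. A fraction $m_j/t$ of the tuples contain record $i$. Deleting it therefore changes each $p_{j,r,y}$ by at most $m_j/t$, and
$$d_j(U,U-i)\le2m_j^2/t^2 .\tag{5}$$
For i.i.d. records we claim that
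$$\mathbb E\,d_j(U,U-i)\le2m_j/t^2 .\tag{6}$$
Write $m=m_j$. The vector $(p_{j,r,y}(U))_{r,y}$ is a U-statistic whose symmetrized kernel has norm at most $1$ in the Hilbert norm defining $d_j$. Let $\sigma_l^2$ be the mean squared norm of the order-$l$ component in the Hoeffding decomposition of this kernel. Orthogonality gives $\sum_{l\ge1}\binom ml\sigma_l^2\le1$ and
$$\mathbb E\,d_j(U,U-i)=\sum_{l=1}^m\binom ml^2\sigma_l^2\left(\binom{t-1}l^{-1}-\binom tl^{-1}\right)=\sum_{l=1}^m\binom ml\sigma_l^2\,\frac{\binom ml}{\binom tl}\,\frac l{t-l}.$$
The product of the last two factors is at most $(m/t)^l\,2l/t\le2m/t^2$. This proves (6).

**Regular sets are locally private.** Let $U$ be regular and $i\in U$. We show that for every event $E$,
$$\mu_U(E)\le e\,\mu_{U-i}(E)+\delta_0.\tag{7}$$
Since $m_j/|U|\le\eta/(8\Lambda)$, inequality (4) applies in both directions. For each seed, at most one output has probability above $1/2$. Hence, for every set $F$,
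$$\omega_{j,U}(F)\le e^{2\eta}\omega_{j,U-i}(F)+\tau,$$
and the same holds with $U$ and $U-i$ exchanged. In particular, $0<W_j(U-i)\le(e^{2\eta}+2\tau)W_j(U)$. Writing $P_j=\mu_{j,U}$ and $Q_j=\mu_{j,U-i}$, we obtain
$$P_j(F)\le e^{2\eta}(e^{2\eta}+2\tau)Q_j(F)+2\tau\le\Big(1+\frac1{2\lambda}\Big)Q_j(F)+2\tau .$$
Let $T_j=\{y:P_j(y)\le(1+1/\lambda)Q_j(y)\}$. Taking $F=T_j^c$ gives
$$P_j(T_j^c)\le4(\lambda+1)\tau\le\delta_0/(2k).$$

The triangle inequality in $L^2(r)$ gives $\|\sqrt{\omega_{j,U}}-\sqrt{\omega_{j,U-i}}\|^2\le64\,d_j(U,U-i)$. Normalizing the two vectors multiplies their squared distance by at most $4/W_j(U)\le16/3$. By regularity, $\sum_j\mathsf H^2(P_j,Q_j)\le1/(34\lambda)$.

For $0\le v\le1+1/\lambda$, Taylor's theorem gives
$$v^{\lambda+1}\le1+(\lambda+1)(v-1)+e\lambda^2(v-1)^2\le1+(\lambda+1)(v-1)+17\lambda^2(\sqrt v-1)^2 .$$
Put $v=P_j/Q_j$ and integrate against $Q_j$ over $T_j$. Since $P_j(T_j)\le Q_j(T_j)$,
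$$\mathbb E_{P_j}\big[\mathbf 1_{T_j}(P_j/Q_j)^\lambda\big]\le1+17\lambda^2\mathsf H^2(P_j,Q_j).$$
The product of these bounds is at most $e^{\lambda/2}$. By Markov's inequality, the $\mu_U$-probability that every coordinate lies in its $T_j$ and $\mu_U/\mu_{U-i}>e$ is at most $e^{-\lambda/2}\le\delta_0/2$. Adding $\sum_jP_j(T_j^c)\le\delta_0/2$ proves (7).

**Privacy.** For every $U$ and $i\in U$,
$$a(U)\mu_U(E)\le e^2a(U-i)\mu_{U-i}(E)+\delta_0 .$$
Indeed, if the depth of $U$ is at most $1$, then $a(U)\le e^{1-\lambda}\le\delta_0$. Otherwise $U-i$ is regular, $a(U)\le e\,a(U-i)$, and (7) applies.

Let $q=\epsilon/20$. Conditioning on whether $i\in U$ gives
$$(1-q)\,\nu_{S-i}(E)\le\nu_S(E)\le\big(1+(e^2-1)q\big)\,\nu_{S-i}(E)+\delta_0 .$$
If $S$ and $S'$ differ only in record $i$, it follows that $\nu_S(E)\le e^{\epsilon/2}\nu_{S'}(E)+\delta_0$, and symmetrically.

These inequalities survive the addition of the mass $b=\beta/2$. Both total masses are then at least $b$, so their ratio is at most $e^{\epsilon/2}+\delta_0/b$. The output laws therefore satisfy
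$$\mathbb P_S(E)\le e^{\epsilon/2}\big(e^{\epsilon/2}+\delta_0/b\big)\mathbb P_{S'}(E)+\delta_0/b\le e^\epsilon\,\mathbb P_{S'}(E)+3\delta_0/b,$$
and $3\delta_0/b=\delta$.

**Typical sets are deep.** Put $L=\log(M/(\beta\delta))$, so that $\lambda,\Lambda=O(L)$. For a large constant $C_0$, let
$$t=\big\lceil C_0(\sqrt{M\lambda}+m_*L^2)\big\rceil,\qquad n=\lceil4t/q\rceil,\qquad x=(\lambda+1)\log(9t)+\log(8k/\beta).$$
Then $n$ obeys (1), and $x=O(L^2+L\log C_0)$. By Chernoff's bound, $2t\le|U|\le8t$ except with probability $2e^{-t/2}$.

Condition on such an index set $U$. Deleting fewer than $\lambda$ indices produces at most $(9t)^\lambda$ sets $U'$, each of size at least $t\ge128\lambda\Lambda m_*$. Fix one of them.

For $i\in U'$, the variables $X_j=d_j(U',U'-i)$ are independent, because the distribution is a product. By (5) they lie in $[0,B]$ with $B=2m_*^2/t^2$. So $\mathbb E\exp(\sum_jX_j/B)\le\exp(2\sum_j\mathbb EX_j/B)$. By (6) and Markov's inequality, except with probability $e^{-x}$,
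$$\sum_jX_j\le\frac{4M+2m_*^2x}{t^2}\le\frac1{12000\lambda}.$$

Next fix $j$, and let $y_r$ be a most likely output of $\mathcal A_j(\cdot\,;r)$ under $D_j$. Its probability is at least the collision probability for the seed $r$. So the U-statistic $Y=\mathbb E_r\,p_{j,r,y_r}(U')$ has mean at least $0.95$. By (3), $W_j(U')\ge4Y-3$. Hoeffding's inequality with $s=1/80$ gives
$$\mathbb P\big(W_j(U')<3/4\big)\le\exp\big(-\lfloor t/m_*\rfloor/3200\big)\le e^{-x}.$$
A union bound yields
$$\mathbb P\big(a(U)\ne1\big)\le2e^{-t/2}+(9t)^\lambda(8t+k)e^{-x}\le\beta/2 .$$

**Accuracy.** Let $v=\nu_S(h_j\in F)$, and let $w\le1$ be the total mass of $\nu_S$. Given $S$, the probability that $h_j\in F$ is at most
$$\frac{b+v}{b+w}\le b+v+(1-w).$$
We have just shown that $\mathbb E(1-w)\le\beta/2$. For regular $U$, (3) gives $\mu_{j,U}(F)\le2\,\mathbb E_r\sum_{y\in F}p_{j,r,y}(U)$. U-statistics are unbiased, so $\mathbb Ev\le2\,\mathbb P(\mathcal A_j\in F)$. ∎

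### A.2 Proof of Lemma 8

Put $\kappa=e^\epsilon-1$, so that $\kappa^2\le3\epsilon^2$, and put $\zeta=4n\delta$. By permuting the records at random, we may assume that the joint learner is symmetric.

**The score of one record.** Consider any symmetric $(\epsilon,\delta)$-DP algorithm on $n$ i.i.d. records from $D$. Let $p$ be its output law, and let $p_z$ be the law when the first record is fixed to $z$. Then $p$ is a polynomial in $D$, with $\partial_zp=n(p_z-p)$.

Let $s_z$ be $p_z/p-1$ clipped to $[-\kappa,\kappa]$, with $s_z=0$ where $p=0$. Let $b_z=p_z-p-p\,s_z$. Privacy and $1-\kappa\le e^{-\epsilon}$ give
$$\|b_z\|_1\le\sum(p_z-e^\epsilon p)_++\sum(e^{-\epsilon}p-p_z)_+\le2\delta .$$
Subtract from $s_z$ and $b_z$ their averages over $z\sim D$. Since $\mathbb E_zp_z=p$, we obtain
$$p_z-p=p\,\tilde s_z+\tilde b_z,\qquad\|\tilde b_z\|_1\le4\delta,\qquad\mathbb E_z\tilde s_z(o)=0,\qquad\mathbb E_z\tilde s_z(o)^2\le\kappa^2\tag{8}$$
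for every output $o$.

**Hard priors.** Let $\mathfrak B_j$ be the set of symmetric $(\epsilon,\delta)$-DP $(\alpha,\beta)$-learners for $\Pi_j$ on $n$ examples. As a set of stochastic matrices, it is compact and convex. It is nonempty, because we can run the joint learner with simulated data in the other coordinates.

Each $\mathcal B\in\mathfrak B_j$ defines an $(\alpha,\beta)$-accurate channel, namely the law of $\mathcal B(S)$ for $S\sim D^n$. Let $J(\mathcal B,D)=\mathbb E_{z\sim D}I_\zeta(D,z)$ for this channel. By (8), $J$ is finite.

The function $J$ is also convex and lower semicontinuous in $\mathcal B$. Indeed, $\mu_D$ and $\partial_z\mu_D$ are linear in $\mathcal B$, the function $u^2/\mu$ is jointly convex and lower semicontinuous, and the minimum in Definition 7 is over a bounded set cut out by a closed, jointly convex constraint. By minimax,
$$V_j:=\min_{\mathcal B\in\mathfrak B_j}\sup_DJ(\mathcal B,D)=\sup_\pi\min_{\mathcal B\in\mathfrak B_j}\mathbb E_{D\sim\pi}J(\mathcal B,D),$$
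where $\pi$ ranges over finitely supported priors. So it suffices, given priors $\pi_1,\dots,\pi_k$, to find $\mathcal B_j\in\mathfrak B_j$ with $\sum_j\mathbb E_{D\sim\pi_j}J(\mathcal B_j,D)\le n^2\kappa^2$.

**Embedding.** The learner $\mathcal B_j$ places its input in coordinate $j$. For each $l\ne j$, it independently draws $D_l\sim\pi_l$ and fills coordinate $l$ with samples from $D_l$. It runs the joint learner and returns $h_j$. This algorithm belongs to $\mathfrak B_j$.

Fix $D_1,\dots,D_k$, and apply (8) to the joint learner under their product. Define
$$s_{j,x}(o)=\mathbb E[\tilde s_z(o)\mid z_j=x].$$
For each $o$, the variables $s_{j,z_j}(o)$ are projections of $\tilde s_z(o)$ onto mutually orthogonal subspaces, since the coordinates of $z$ are independent. Bessel's inequality gives
$$\sum_j\mathbb E_{x\sim D_j}s_{j,x}(o)^2\le\kappa^2.\tag{9}$$

The derivative of $p$ as $D_j$ moves in the direction $e_x-D_j$ is $n\,\mathbb E[p_z-p\mid z_j=x]$. By (8), it is within $\zeta$ in $\ell_1$ of $n\,p\,s_{j,x}$.

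Now marginalize to $h_j$ and average over the $D_l$ with $l\ne j$. By the triangle and Cauchy–Schwarz inequalities, these operations increase neither the $\ell_1$ error nor the average of $\sum u^2/\mu$. Therefore
$$J(\mathcal B_j,D_j)\le n^2\,\mathbb E_{(D_l)_{l\ne j}}\,\mathbb E_{o\sim p}\,\mathbb E_{x\sim D_j}s_{j,x}(o)^2 .$$
Average over $D_j\sim\pi_j$, sum over $j$ and apply (9). ∎

### A.3 Proof of Lemma 9

We first integrate a smoothness bound along a path.

**Lemma 13.** *Let $(p_t)_{0\le t\le T}$ be a continuously differentiable path of distributions. Suppose that $p_t'=u_t+b_t$, where $\sum_hu_t(h)^2/p_t(h)\le A(t)^2$ and $\|b_t\|_1\le B(t)$, for nonnegative integrable $A$ and $B$. Then*
$$\Phi(p_T,p_0)\le9\Big(\int_0^TA\Big)^2+6\int_0^TB .$$

*Proof.* The derivative of $(p-q)^2/(p+q)$ in $p$ is $(p-q)(p+3q)/(p+q)^2$. Its absolute value is at most $3|p-q|/(p+q)\le3$, where the ratio is read as $1$ at $p=q=0$. By Cauchy–Schwarz, $\varphi(t)=\Phi(p_t,p_0)$ satisfies $\varphi'\le3A\sqrt\varphi+3B$. Its maximum $\varphi_*$ therefore obeys
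$$\varphi_*\le3\sqrt{\varphi_*}\int A+3\int B\le\frac{\varphi_*}2+\frac92\Big(\int A\Big)^2+3\int B .\qquad∎$$

**The learner.** Let $N$ be the sample size in Lemma 9, and let $\zeta=10^{-5}$. Given $S=(z_1,\dots,z_N)$ and an independent $x\sim N(0,I_N)$, put
$$w_i=\frac{x_i^2}{\|x\|^2},\qquad\hat D=\sum_iw_ie_{z_i}.$$
The learner uses correlated sampling to draw from $\mathbb E_x\mu_{\hat D}$.

**Stability.** Let $\hat D_{-i}$ be obtained by setting $x_i=0$. It depends on neither $x_i$ nor $z_i$. Put $\Phi_i=\Phi(\mu_{\hat D},\mu_{\hat D_{-i}})$. We claim that
$$\Sigma:=\sum_i\mathbb E\,\Phi_i\le\frac{54V}N+12\zeta\le\frac1{3200}.\tag{10}$$

Fix $S$ and all $x_l$ with $l\ne i$, and put $\rho^2=\sum_{l\ne i}x_l^2$. Let $D_t$ be $\hat D$ with $x_i$ replaced by $t\ge0$. Then
$$\frac{d}{dt}D_t=\frac{2t}{t^2+\rho^2}\,(e_{z_i}-D_t).$$
So Lemma 13 applies to $\mu_{D_t}$ on $[0,|x_i|]$, with
$$A(t)=\frac{2t}{t^2+\rho^2}\sqrt{I_\zeta(D_t,z_i)},\qquad B(t)=\frac{2t\,\zeta}{t^2+\rho^2},$$
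and $A(0)=0$. Since $D_t(z_i)\ge t^2/(t^2+\rho^2)$, smoothness gives $A^2\le4V/\rho^2$. The function $f(s)=\int_0^sA(|t|)\,dt$ is thus Lipschitz. It is odd, so $f(x_i)$ has mean zero, and Gaussian Poincaré gives
$$\mathbb E_{x_i}\Big(\int_0^{|x_i|}A\Big)^2\le\mathbb E_{x_i}A(|x_i|)^2=\mathbb E_{x_i}\frac{4w_i\,I_\zeta(\hat D,z_i)}{\|x\|^2}.$$
Also $\int_0^{|x_i|}B\le\zeta x_i^2/\rho^2$.

Now sum over $i$. Smoothness at $\hat D$ says that $\sum_iw_iI_\zeta(\hat D,z_i)\le V$. Moreover $\mathbb E\|x\|^{-2}=1/(N-2)$ and $\mathbb E\rho^{-2}=1/(N-3)$. Hence
$$\Sigma\le\frac{36V}{N-2}+\frac{6\zeta N}{N-3},$$
which implies (10) because $N\ge6$.

**Replicability.** Apply Efron–Stein to the vector $\sqrt{\mu_{\hat D}}$, as a function of the independent pairs $(z_i,x_i)$. Its total variance is at most $\Sigma$. For an independent copy $\hat D'$, this gives $\mathbb E\,\mathsf H^2(\mu_{\hat D},\mu_{\hat D'})\le2\Sigma$.

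By convexity, the output laws on two independent samples have expected total variation distance at most $\sqrt{2\Sigma}$. The two runs therefore disagree with probability at most $\sqrt{8\Sigma}\le1/20$.

**Accuracy.** A single run is distributed as $h\sim\mu_{\hat D}$. This $h$ is $\alpha$-good for $\hat D$ with probability at least $1-\beta$. Let $g^*$ be an optimal comparator for $D$, and define
$$\xi(h,z)=R_D(h)-R_D(g^*)-\ell(h,z)+\ell(g^*,z),\qquad G(h)=\sum_iw_i\,\xi(h,z_i).$$
If $h$ is $\alpha$-good for $\hat D$ and $G(h)<\gamma$, then it is $(\alpha+\gamma)$-good for $D$. Note that $|\xi|\le2$, and that $\mathbb E_{z\sim D}\xi(h,z)=0$ for fixed $h$.

Let $\chi(v)$ be $v/\gamma$ clipped to $[0,1]$. Then
$$\gamma\,\mathbb P(G(h)\ge\gamma)\le\mathbb E\big[G(h)\chi(G(h))\big]=\sum_i\mathbb E\big[w_i\,\xi(h,z_i)\,\chi(G(h))\big].$$
We modify the $i$th term twice. Deleting the $i$th summand of $G$ inside $\chi$ costs at most $4\,\mathbb Ew_i^2/\gamma$. Then drawing $h$ from $\mu_{\hat D_{-i}}$ in place of $\mu_{\hat D}$ costs at most $2\,\mathbb E[w_i\sqrt{2\Phi_i}]$. What remains has mean zero, because $z_i$ now appears only as the second argument of $\xi$.

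Since $\mathbb E\sum_iw_i^2=3/(N+2)$, Cauchy–Schwarz gives
$$\mathbb P(G(h)\ge\gamma)\le\frac{12}{N\gamma^2}+\frac1\gamma\sqrt{\frac{24\Sigma}N}\le\beta .$$
The last step uses (10) and $N\ge16/(\beta\gamma)^2$. ∎

### A.4 Proof of Proposition 10

Take the channel for $\Pi_j$ from Lemma 8, and a point $x$ on which two comparators disagree. For $|v|\le\alpha$, let $D_v$ give mass $1/2+v$ to $(x,1)$ and the rest to $(x,0)$.

An $\alpha$-good classifier must predict $1$ at $x$ under $D_\alpha$, and $0$ under $D_{-\alpha}$. So the two output laws have $\ell_1$ distance at least $1$, and $\Phi\ge1/2$.

Along this path the derivative of the channel is $\partial_{(x,1)}\mu-\partial_{(x,0)}\mu$. Both points have mass at least $1/4$, so each has $I_\zeta\le4V_j$ for $\zeta=10^{-5}$. Lemma 13, with $A=4\sqrt{V_j}$ and $B=2\zeta$, gives
$$1/2\le576\alpha^2V_j+24\alpha\zeta .$$
Thus $V_j\ge c/\alpha^2$. Summing over $j$ gives $k/\alpha^2\le C\epsilon^2n^2$. Substitute this into (2) with $\gamma=\alpha$. ∎

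### A.5 Proof of Proposition 11

**Replicable upper bound.** By Lemma 9 and a rescaling of $\alpha$ and $\beta$, it suffices to give an $(\alpha,\beta)$-accurate, $(O_{\alpha,\beta}(t),0)$-smooth channel. Let $P$ be the marginal of $D$ on $x$, and put
$$\tau=\frac\alpha{4t},\qquad f(p)=\frac{p^2}{2(p+\tau)},\qquad K=\Big\lceil\frac8\alpha\log\frac2\beta\Big\rceil,\qquad\sigma=\frac2\alpha\log\frac{2(K+1)}\beta .$$
Define $\nu(x)=f(P(x))$ for $x\ge1$. Give the remaining mass, which is at least $1/2$, to $0$. The channel draws $K$ candidates independently from $\nu$ and adds the candidate $0$. It selects a candidate $\theta$ with probability proportional to $e^{-\sigma R_D(h_\theta)}$.

For accuracy, let $(\theta^*,F)$ be an optimal comparator, with risk $R^*$. Since $P(x)\le2\nu(x)+\tau$, every $\theta\le\theta^*$ satisfies
$$R_D(h_\theta)\le R^*+P\big(F\cap(\theta,\theta^*]\big)\le R^*+2\nu\big((\theta,\theta^*]\big)+\alpha/4 .$$
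Let $\theta_0$ be the least $\theta\ge0$ with $\nu((\theta,\theta^*])\le\alpha/8$. Every candidate in $[\theta_0,\theta^*]$ is $\alpha/2$-good. Either $\theta_0=0$, or this interval has $\nu$-mass above $\alpha/8$. So such a candidate exists except with probability $\beta/2$. The selection loses more than $\alpha/2$ with probability at most $(K+1)e^{-\sigma\alpha/2}=\beta/2$.

For smoothness, note that $0\le f'\le1/2$, that $f'(0)=0$, and that $f'(p)^2/f(p)\le2/\tau$ for $p>0$. For $z=(x',y)$ and $x\ge1$,
$$\partial_z\nu(x)=f'(P(x))\,\big(\mathbf 1[x=x']-P(x)\big).$$
In particular $|\partial_z\nu(0)|\le1$, and
$$\mathbb E_{z\sim D}\sum_{x\ge0}\frac{(\partial_z\nu(x))^2}{\nu(x)}\le\frac2\tau+2 .$$
Given the candidates, the selection has Fisher information at most $\sigma^2$, because $|\partial_zR_D(h)|\le1$. Fisher information adds over the stages and does not increase when the candidates are discarded. So $V\le K(2/\tau+2)+\sigma^2=O_{\alpha,\beta}(t)$.

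**Private lower bound.** We use the interior-point lower bound of Bun, Nissim, Stemmer and Vadhan (2015), in the following form. For every $t$ there is an $R_0$ such that no $(1/5,1/(50t^2))$-DP algorithm, given any $t$ points of $\{1,\dots,R_0\}$, returns a point between their minimum and maximum with probability at least $3/4$. The reduction below adapts theirs.

Set $R=2R_0+1$, and suppose that a $(1,t^{-2})$-DP $(1/4,1/4)$-learner uses $n\le t/400$ examples. Given $x_1\le\dots\le x_t$, form the multiset containing $(2x_i,1)$ for $i\le t/2$ and $(2x_i+1,0)$ for $i>t/2$. Run the learner on $n$ uniform draws from this multiset, and return $\lfloor\theta/2\rfloor$.

The optimal comparator has risk $0$, and any threshold with risk below $1/2$ satisfies $2x_1\le\theta\le2x_t$. So the output is an interior point with probability at least $3/4$.

Neighboring inputs give multisets with $t-2$ common elements. Let $J\sim\mathrm{Bin}(n,2/t)$ count the draws from the other two elements. For an event $E$, let $p_0$ be its probability given $J=0$, which is the same for both inputs. Group privacy bounds its probability given $J$ by $e^Jp_0+(e^J-1)t^{-2}$.

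We have $\mathbb Ee^J\le e^{4n/t}\le e^{0.01}$ and $\mathbb P(J=0)\ge e^{-4n/t}\ge e^{-0.01}$. So on either input,
$$e^{-0.01}p_0\le\mathbb P(E)\le e^{0.01}p_0+\frac1{50t^2}.$$
The procedure is therefore $(0.02,1/(50t^2))$-DP, a contradiction. ∎

## References

- K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Braverman. Interactive information complexity. STOC, 2012.
- M. Braverman and A. Rao. Information equals amortized communication. FOCS, 2011.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- M. Bun, K. Nissim and U. Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016.
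- M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka and C. Zhang. User-level differential privacy with few examples per user. NeurIPS, 2023.
- B. Ghazi, R. Kumar and P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
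- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
- A. Kalavasis, A. Karbasi, S. Moran and G. Velegkas. Statistical indistinguishability of learning algorithms. ICML, 2023.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- Y.-X. Wang, J. Lei and S. Fienberg. Learning with differential privacy: Stability, learnability and the sufficiency and necessity of ERM principle. *JMLR*, 2016.
- *Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities.* arXiv:2612.46744.
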